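# Jackknifing and Settling in Closed-Loop Optimization of Trailer Systems: An Arithmetic Theory of Pole Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially flat system can solve an optimization problem in closed loop if stable linear dynamics are assigned to the gradient of the objective. Its flat output then reaches the minimizer for every Hurwitz choice of poles. We ask what the rest of the system does. We consider a tractor pulling $n\ge1$ on-axle trailers with unit links, and a smooth, strongly convex objective that eventually stops changing. For almost every initial condition, the answer depends on the arithmetic of the $k=n+2$ poles. We give a necessary and sufficient condition on the poles for the vehicle not to jackknife. For distinct real poles, the Euclidean algorithm gives the exact settling rate of the state, and outside resonances a continued fraction gives the hitch angles from the first fold onward. For arbitrary poles, settling at rate $\rho$ on a set of initial conditions of positive measure forces the $j$th slowest pole to have real part at most $-j\rho$. The poles $-\rho,-2\rho,\dots,-k\rho$ achieve this rate without jackknifing, so they minimize all gains simultaneously.

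## I. Introduction

Zheng, Simpson-Porco and Mallada [1] merge motion planning and control by turning a flat system of order $k$ into an optimization algorithm. Their feedback makes the gradient of the objective obey a linear differential equation of order $k$. Any Hurwitz equation is allowed, and the flat output converges at essentially the rate of the slowest pole.

For a stationary problem, the output tends to the minimizer and its derivatives tend to zero [1, Remark 2]. Trailer systems are among the motivating examples in [1], and for them this limit is where the flat parametrization is singular. Convergence of the output therefore does not tell us whether the vehicle stops, how fast it does so, or in what shape. This paper answers these questions.

### Contributions

All results concern the forward-moving vehicle with unit links, a smooth strongly convex objective that is eventually stationary, and almost every initial condition.

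- *Jackknife-free poles.* The hitch angles stay away from $\pm90^\circ$ if and only if the slow poles satisfy an explicit resonance condition (Theorem 2).
- *Rates and postures.* For distinct real poles we find the decay rate of every axle speed and the hitches that fold (Theorems 4 and 5). With equal poles the state converges only like $1/t$. With Butterworth poles the tractor circles forever (Theorem 7).
- *Least gains.* Among all gain vectors that settle the state at a prescribed rate, one is smallest in every entry. Even with matrix gains, some pole must be at least $k$ times as fast as the state (Theorem 8).
- *Constraints.* At a nondegenerate minimizer with one active constraint, a sufficiently fast barrier schedule prevents jackknifing for all distinct real poles (Theorem 9).

### Other related literature

**Flatness-based vehicle control.** Flatness of trailer systems is due to Rouchon, Fliess, Lévine and Martin [2]; see [3] for recent open-loop algorithms. The closest closed-loop results concern the unicycle. De Luca and Di Benedetto [4] studied its zero-speed singularity. Oriolo, De Luca and Vendittelli [5] gave sufficient conditions on the gains under which dynamic feedback linearization parks it. We treat any number of trailers and obtain necessary conditions as well.

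**Nonholonomic stabilization.** Discontinuous and homogeneous feedbacks stabilize chained systems [6], [7], and graded rates $\rho,2\rho,\dots$ are familiar from such designs. A feedback in polar coordinates parks one trailer without jackknifing [8]. These works construct particular controllers. Theorem 8 is a lower bound over all linear target dynamics, including those that end in singular configurations.

**Singular configurations.** The angles $\arcsin(1/\sqrt r)$ that appear below are the singular angles of Jean [9]. Our coordinates are those of Kumpera and Ruiz, in the form used for trailers in [10]. Montgomery and Zhitomirskii [11] and Colley, Kennedy and Shanbrom [12] relate singular configurations to singularities of plane curves. For commensurable poles and an analytic objective, the recursion in Theorem 4 is the classical computation of the multiplicity sequence of a plane branch [13]. We extend it to real exponents and identify its output with the closed-loop rates.

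### Outline of the paper

Sections II and III introduce the vehicle and the problem. Sections IV, V and VI treat jackknifing, settling and least gains. Section VII adds constraints, Section VIII gives examples, and Section IX concludes. The longer proofs are in the Appendix.

### Notation

We write $y^{[j]}=(y,\dot y,\dots,y^{(j)})$, and $e^\perp$ for $e\in\mathbb R^2$ rotated by $\pi/2$. Asymptotic relations refer to $t\to\infty$, and $F\asymp G$ means $F=O(G)$ and $G=O(F)$. Implied constants may depend on the initial condition.

## II. Flatness of the Trailer System

Number the bodies from $0$, the last trailer, to $n\ge1$, the tractor. Body $i$ has axle midpoint $q_i\in\mathbb R^2$, heading $e_i=(\cos\theta_i,\sin\theta_i)$, speed $v_i$ and turning rate $\omega_i=\dot\theta_i$. The model is

$$
q_{i+1}=q_i+e_i,\qquad \dot q_i=v_ie_i,\qquad 0\le i\le n. \tag{1}
$$

The state is $x=(q_0,\theta_0,\dots,\theta_n)$ and the input is $u=(v_n,\omega_n)$. The point $q_{n+1}$ is auxiliary, and we set $v_{n+1}:=\|\dot q_{n+1}\|=\|u\|$. The hitch angles $\phi_i=\theta_i-\theta_{i-1}$, $1\le i\le n$, satisfy

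$$
v_i\cos\phi_i=v_{i-1},\qquad v_i\sin\phi_i=\omega_{i-1},\qquad \omega_i=\omega_{i-1}+\dot\phi_i. \tag{2}
$$

The flat output is $y=q_0$ [2]. We use the forward branch $v_0>0$, $|\phi_i|<\pi/2$, which extends the parametrization of the wheeled robot in [1]. On it,

$$
q_{i+1}=q_i+\dot q_i/\|\dot q_i\|,\qquad v_{i+1}\ge v_i. \tag{3}
$$

With $k:=n+2$, the state is a function of $y^{[k-1]}$ and the input is a function of $y^{[k]}$. Both functions are smooth wherever $\dot y\ne0$.

## III. Problem Statement

**Assumption 1 (Regularity).** The objective $f_0(y,t)$ is infinitely differentiable, and strongly convex in $y$ uniformly in $t$.

**Assumption 2 (Eventual stationarity).** For all large $t$, $f_0(\cdot,t)$ equals a fixed function $f$, whose minimizer we denote by $y^*$.

Let $w(t)=\nabla_yf_0(y(t),t)$. The controller of [1, Section IV] enforces

$$
\chi(d/dt)\,w=0,\qquad \chi(s)=s^k+\sum_{i=0}^{k-1}a_is^i=\prod_{j=1}^k(s+\lambda_j), \tag{4}
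$$

with real gains $a_i$. We also call the $\lambda_j$ poles, and order them so that $\sigma_j:=\operatorname{Re}\lambda_j$ satisfies $0<\sigma_1\le\dots\le\sigma_k$. An initial condition is a point $y^{[k-1]}(0)\in\mathbb R^{2k}$, and "almost every" refers to Lebesgue measure.

**Lemma 1 (Well-posedness).** *Under Assumption 1, the map $y^{[k-1]}(0)\mapsto w^{[k-1]}(0)$ is a diffeomorphism of $\mathbb R^{2k}$. For almost every initial condition, $\dot y(t)\neq0$ for all $t\ge0$.*

*Proof.* For each $t$, the map $\nabla_yf_0(\cdot,t)$ is a diffeomorphism of $\mathbb R^2$. For $j\ge1$, $w^{(j)}$ equals $\nabla_{yy}f_0\,y^{(j)}$ plus a function of $(y^{[j-1]},t)$. Hence $y^{[k-1]}(t)\mapsto w^{[k-1]}(t)$ is a diffeomorphism, which conjugates the closed loop to a linear system. The initial conditions that reach $\{\dot y=0\}$ are the image of $[0,\infty)\times\mathbb R^{2k-2}$ under the backward flow. This map is $C^1$, so its image is null. ∎

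We discard this null set from now on. The vehicle *jackknifes* if $\limsup_t\max_i|\phi_i(t)|=\pi/2$. It *settles at rate* $\rho>0$ if $\|x(t)-x_\infty\|=O(e^{-\rho t})$ for some configuration $x_\infty$, which is not prescribed.

The next two examples use $f_0=\frac12\|y\|^2$, distinct real poles and generic initial conditions. Then $\|\dot y\|\asymp e^{-\lambda_1t}$ and $|\det(\dot y,\ddot y)|\asymp e^{-(\lambda_1+\lambda_2)t}$.

### A. Example #1: No Trailer

A unicycle has turning rate

$$|\omega_0|=\frac{|\det(\dot y,\ddot y)|}{\|\dot y\|^2}\asymp e^{-(\lambda_2-\lambda_1)t}.$$

Its heading converges at a rate given by a difference of poles.

### B. Example #2: One Trailer

By (2),

$$|\tan\phi_1|=|\omega_0|/v_0\asymp e^{-(\lambda_2-2\lambda_1)t}.$$

The vehicle jackknifes exactly when $\lambda_2<2\lambda_1$. Each additional body performs one more subtraction, which is how the Euclidean algorithm enters.

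## IV. Jackknife-Free Pole Placement

**Theorem 2 (Jackknife criterion).** *Let Assumptions 1 and 2 hold, and consider the following condition.*

**(R)** *Every pole with $\sigma_j\le(k-1)\sigma_1$ is simple, and every pole with $\sigma_j<(k-1)\sigma_1$ is an integer multiple of $\sigma_1$.*

*If (R) holds, then $\sup_{t\ge0}\max_i|\phi_i(t)|<\pi/2$ for almost every initial condition. If (R) fails, the vehicle jackknifes for almost every initial condition.*

*Proof.* See Appendix A. ∎

The criterion does not involve the objective. When it fails, the vehicle jackknifes even if the minimizer has followed a perfectly drivable path and the initial error is arbitrarily small. Condition (R) survives all small perturbations of the gains exactly when $\sigma_2>(k-1)\sigma_1$.

## V. Settling Rates and Final Posture

We analyze the vehicle one body at a time. For $0\le i\le k-1$, let $x_i=(q_0,\theta_0,\dots,\theta_{i-1})$, so that $x_0=y$ and $x_{k-1}=x$. From

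$$
\dot q_{i+1}=v_ie_i+\omega_ie_i^\perp \tag{5}
$$

one obtains, recursively, smooth matrices $X_i$ with $\dot x_i=X_i(x_i)\dot q_i$.

Two smooth functions $\xi,\eta$ of $x_i$ therefore satisfy $(\dot\xi,\dot\eta)^{\mathsf T}=J(x_i)\dot q_i$, where $J=D(\xi,\eta)X_i$. Call the pair *adapted* at $\bar x_i$ if $J(\bar x_i)$ is invertible. The order of the pair is immaterial. If the pair is adapted and $x_i(t)\to\bar x_i$, then

$$
|\dot\xi|+|\dot\eta|\asymp v_i. \tag{6}
$$

The two components of $w=\nabla f(y)$, in any basis, are adapted at $y^*$.

**Lemma 3 (Adding one body).** *Let $i\le k-2$, let $x_i(t)\to\bar x_i$, and let $(\xi,\eta)$ be adapted at $\bar x_i$.*

1. *The heading $\theta_i$ converges if and only if $\dot\eta/\dot\xi$ or $\dot\xi/\dot\eta$ has a finite limit.*
2. *If $\zeta=\dot\eta/\dot\xi$ has a finite limit, then $\zeta$ is a smooth function of $x_{i+1}$ near its limit $\bar x_{i+1}$. For every polynomial $P$, the pair $(\xi,\zeta-P(\xi))$ is adapted at $\bar x_{i+1}$.*

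*Proof.* See Appendix B. ∎

For distinct real poles, define pairs $\alpha_i\le\beta_i$, $0\le i\le k-1$, starting from $(\alpha_0,\beta_0)=(\lambda_1,\lambda_2)$. The next pair, arranged in increasing order, is

$$
\begin{cases}
\{\alpha_i,\ \beta_i-\alpha_i\}&\text{if }\beta_i>\alpha_i,\\
\{\alpha_i,\ \lambda_{j+1}-\lambda_j\}&\text{if }\beta_i=\alpha_i,
\end{cases} \tag{7}
$$

where $\lambda_j$ is the last pole used so far. This is the subtractive Euclidean algorithm, restarted with the next gap after each tie. For $i\ge1$, pair $i$ uses no pole beyond $\lambda_{i+1}$, so the poles do not run out.

**Theorem 4 (Exact rates).** *Let Assumptions 1 and 2 hold, and let the poles be real and distinct. For almost every initial condition the state converges, and*

$$
v_i\asymp e^{-\alpha_it}\quad(0\le i\le n),\qquad \|u\|\asymp\|x-x_\infty\|\asymp e^{-\alpha_{k-1}t}.
$$

*Proof.* See Appendix C. ∎

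Say that hitch $i$ *folds* if $\alpha_i<\alpha_{i-1}$.

**Theorem 5 (Final posture).** *In the setting of Theorem 4, $|\phi_i|\to\pi/2$ if and only if hitch $i$ folds. Suppose $\phi_i\to\epsilon\pi/2$ with $\epsilon=\pm1$. Then the following hold for all hitch indices at most $n$.*

1. *For every integer $1\le r<\alpha_{i-1}/\alpha_i$, we have $\phi_{i+r-1}\to\epsilon\arcsin(1/\sqrt r)$.*
2. *If $\alpha_{i-1}/\alpha_i$ is not an integer and has integer part $d$, then $\phi_{i+d}\to(-1)^{d-1}\epsilon\pi/2$.*

*Proof.* See Appendix D. ∎

**Corollary 6 (Continued fraction rule).** *In the setting of Theorem 4, write $\lambda_2/\lambda_1=[d_0;d_1,d_2,\dots]$ and suppose $\sum_jd_j\ge k$. This holds for every irrational ratio. Then hitches with index below $d_0$ do not fold. The remaining hitches form consecutive blocks of lengths $d_1,d_2,\dots$, cut off at hitch $n$. The limiting angles in block $j$ are*

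$$
\epsilon_j\cdot\bigl(90^\circ,\ 45^\circ,\ \arcsin\tfrac1{\sqrt3},\ 30^\circ,\ \dots\bigr),\qquad \epsilon_{j+1}=(-1)^{d_j-1}\epsilon_j .
$$

*Proof.* The first tie in (7) occurs at step $\sum_jd_j-1\ge k-1$, if at all. Until then $\alpha_i$ equals $\lambda_1$ for $d_0$ steps, the next Euclidean remainder for $d_1$ steps, and so on. Apply Theorem 5. ∎

Each block is a piece of the spiral of Theodorus. If also $\lambda_2<2\lambda_1$, the ratio $\lambda_2/\lambda_1$ alone fixes the whole final shape up to reflection. For the golden ratio $\varphi$, the train winds around a unit square and settles at rate $\lambda_1\varphi^{-(n+1)}$.

The most common textbook placements have repeated or complex slow poles, and they behave worse.

**Theorem 7 (Repeated or complex dominant poles).** *Let Assumptions 1 and 2 hold. Suppose the poles with real part $\sigma_1$ consist of either (a) one real pole of multiplicity at least two, or (b) one simple conjugate pair. For almost every initial condition there is $\epsilon=\pm1$ with $\phi_i\to\epsilon\arcsin(1/\sqrt i)$ for $1\le i\le n$. Moreover:*

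- *in case (a), $\|u\|\asymp t^{-2}$ and the state converges with $\|x-x_\infty\|\asymp t^{-1}$;*
- *in case (b), $\|u\|\asymp1$, $|\theta_n|\to\infty$ and $\|q_n-y^*\|\to\sqrt n$.*

*Proof.* See Appendix E. ∎

## VI. Least Gains for a Prescribed Settling Rate

We now allow arbitrary poles and arbitrary limit configurations, singular or not.

**Theorem 8 (Least gains).** *Let Assumptions 1 and 2 hold, let $\rho>0$, and set*

$$\chi_\rho(s)=(s+\rho)(s+2\rho)\cdots(s+k\rho).$$

1. *If the vehicle settles at rate $\rho$ for a set of initial conditions of positive measure, then*
$$
\sigma_j\ge j\rho,\qquad j=1,\dots,k. \tag{8}
$$
*Consequently, every coefficient of $\chi$ is at least the corresponding coefficient of $\chi_\rho$.*
2. *With $\chi=\chi_\rho$, the vehicle settles at rate $\rho$ and does not jackknife, for almost every initial condition.*
3. *Replace (4) by any exponentially stable equation $w^{(k)}+\sum_{i<k}K_iw^{(i)}=0$ with $K_i\in\mathbb R^{2\times2}$. If the vehicle settles at rate $\rho$ on a set of positive measure, then some eigenvalue of this equation has real part at most $-k\rho$.*

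*Proof.* See Appendix F. ∎

The bound comes from a dimension count. The lateral error has $k$ modes, while a parked vehicle has only $k-1$ free headings. Some lateral perturbation must therefore leave the final posture unchanged. The proof shows that such a perturbation decays at least $k$ times as fast as the state.

**Remark 1 (Tuning).** The optimum is an exact resonance. If $\lambda_2$ is moved to $2\rho+\varepsilon$ with $0<\varepsilon<\rho$, then (7) gives $\alpha_2=\varepsilon$, and the settling rate is at most $\varepsilon$. Distinct real poles with $\lambda_2>k\lambda_1$ need larger gains. In return they settle at rate $\lambda_1$ without jackknifing, and keep doing so under small perturbations.

## VII. Inequality Constrained Problems

Consider time-invariant, smooth, convex constraints $f_i(y)\le0$, $1\le i\le p$. Following [1, Section VI] with zero slack, replace $f_0$ in (4) by

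$$
\Phi(y,t)=f_0(y)+\mu(t)\sum_{i=1}^pB_{\delta_0\mu(t)}(-f_i(y)),\qquad \mu(t)=c_0^{-1}e^{-\alpha_ct},
$$

where $c_0,\alpha_c,\delta_0>0$. The relaxed barrier $B_\delta$ equals $-\log$ on $[\delta,\infty)$. Below $\delta$ it equals the Taylor polynomial of $-\log$ at $\delta$, of a fixed degree at least $k+1$. It is convex and decreasing [1], so $\Phi$ is uniformly strongly convex and $C^{k+1}$.

**Theorem 9 (The barrier rate as second pole).** *Let $f_0$ be time-invariant and satisfy Assumption 1. Suppose that at the constrained minimizer $y^*$ only $f_1$ is active, $\nabla f_1(y^*)\ne0$, and the multiplier satisfies $0<\Lambda^*<1/\delta_0$. Let the poles be real and distinct. Suppose $\alpha_c>\lambda_1$ and the partial quotients of $\alpha_c/\lambda_1$ have sum at least $k$.*

*Then the conclusions of Theorems 4 and 5 and Corollary 6 hold with $(\alpha_0,\beta_0)=(\lambda_1,\alpha_c)$. In particular, if $\alpha_c\ge k\lambda_1$, the vehicle settles at rate $\lambda_1$ and does not jackknife, for almost every initial condition.*

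*Proof.* See Appendix G. ∎

## VIII. Examples

The table evaluates the theorems for three trailers ($k=5$) and no constraints. Angles are listed up to a common sign.

| Poles | $(\alpha_0,\dots,\alpha_4)$ | Limit of $(\phi_1,\phi_2,\phi_3)$ | State error |
|---|---|---|---|
| $1,2,3,4,5$ | $1,1,1,1,1$ | no fold | $e^{-t}$ |
| $5,6,7,8,9$ | $5,1,1,1,1$ | $90^\circ,45^\circ,35.3^\circ$ | $e^{-t}$ |
| $5,7,8,9,10$ | $5,2,2,1,1$ | $90^\circ,45^\circ,-90^\circ$ | $e^{-t}$ |
| $5,8,9,10,11$ | $5,3,2,1,1$ | $90^\circ,90^\circ,90^\circ$ | $e^{-t}$ |
| all equal | not defined | $90^\circ,45^\circ,35.3^\circ$ | $1/t$ |
| Butterworth | not defined | $90^\circ,45^\circ,35.3^\circ$ | no limit |

Rows two to four make the flat output five times as fast as row one. The vehicle settles no faster, and it jackknifes.

## IX. Conclusions and Future Work

For trailer systems, Hurwitz target dynamics that all solve the optimization problem can produce very different motions. We characterized the placements that avoid jackknifing and found the least gains for a given settling rate. For distinct real poles we also computed the exact rate.

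The model is kinematic and ignores contact between trailers, and our constants are not uniform in the initial condition. Repeated or complex poles outside Theorem 7 are covered by Theorems 2 and 8, but we have not found their exact rates. Minimizers with several active constraints and off-axle hitches remain to be studied.

## Appendix

### A. Proof of Theorem 2

*Sufficiency.* Put $\tau=e^{-\sigma_1t}$. Under (R), $w$ is a combination of three kinds of terms:

- integer powers $\tau^j$ with $j\ge1$;
- powers $\tau^\gamma$ with $\operatorname{Re}\gamma=k-1$;
- terms $\tau^\gamma(\log\tau)^l$ with $\operatorname{Re}\gamma>k-1$.

Its $\tau$-derivatives up to order $k-1$ are therefore bounded as $\tau\to0$. For almost every initial condition, $dw/d\tau$ has a nonzero limit. The same holds for $q_0=(\nabla f)^{-1}(w)$.

By (3) and induction, $\|dq_i/d\tau\|$ is bounded below and $q_i$ has bounded $\tau$-derivatives up to order $k-1-i$. Taking $i=n$ shows that $\prod_i\cos\phi_i=v_0/v_n$ is bounded below for large $t$. On bounded time intervals this follows from continuity.

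*Necessity.* Suppose a trajectory does not jackknife, and let $\ell(t)=\int_t^\infty v_0$, which is finite. By (2),

$$
\frac{dy}{d\ell}=-e_0,\qquad \frac{d\theta_i}{d\ell}=-\frac{\tan\phi_{i+1}}{\cos\phi_1\cdots\cos\phi_i}\quad(0\le i<n).
$$

By induction, for $j\le k-1$ the derivative $d^jy/d\ell^j$ is a smooth function of $\theta_0,\dots,\theta_{j-1}$ on the set $\{|\phi_i|<\pi/2\}$. It is thus bounded along the trajectory.

So $w=\nabla f(y)$ has bounded $\ell$-derivatives up to order $k-1\ge2$, and $dw/d\ell$ has a nonzero limit. One component, say $w_1$, can serve as a parameter near the endpoint. Taylor's theorem gives constants $c_j$ with

$$
w_2=\sum_{j=1}^{k-2}c_jw_1^j+O(|w_1|^{k-1}). \tag{9}
$$

Let $\mathcal S$ be the space of real scalar solutions of (4). For fixed $w_1\in\mathcal S$, the functions $w_2\in\mathcal S$ satisfying (9) form a linear subspace. We show that (R) holds if this subspace is all of $\mathcal S$.

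Choose $\sigma'\in(\sigma_1,2\sigma_1)$ smaller than every $\sigma_j$ that exceeds $\sigma_1$. By (9), every element of $\mathcal S$ is a multiple of $w_1$ up to $O(e^{-\sigma't})$. Hence exactly one pole, counted with multiplicity, has real part $\sigma_1$, and $w_1\sim ce^{-\sigma_1t}$ with $c\ne0$.

Now apply (9) to the real and imaginary parts of a mode $t^le^{-\lambda t}$. The mode is either asymptotic to a nonzero multiple of $e^{-j\sigma_1t}$ with $1\le j\le k-2$, or is $O(e^{-(k-1)\sigma_1t})$. This is (R).

If (R) fails, the subspace is therefore proper for every $w_1$. The pairs $(w_1,w_2)$ satisfying (9) form a countable union of compact sets, so Fubini's theorem shows that they form a null set. The same holds with the components exchanged. Lemma 1 completes the proof. ∎

### B. Proof of Lemma 3

We have $(\dot\xi,\dot\eta)^{\mathsf T}=v_iJe_i$ with $v_i>0$. If $e_i$ converges, then $Je_i$ has a nonzero limit, so one of the two ratios has a finite limit.

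Conversely, suppose $\zeta=\dot\eta/\dot\xi$ has a finite limit. Then $\dot\xi$ eventually has constant sign, and $e_i$ is the normalization of $\pm J^{-1}(1,\zeta)^{\mathsf T}$ with a fixed sign. So $e_i$ converges, and $(Je_i)_1$ has a nonzero limit.

It follows that $\zeta=(Je_i)_2/(Je_i)_1$ is smooth near $\bar x_{i+1}$. In terms of the components $(v_i,\omega_i)$ of $\dot q_{i+1}$ in (5),

$$
\dot\xi=(Je_i)_1\,v_i,\qquad \dot\zeta=g\,v_i+\frac{\det J}{(Je_i)_1^2}\,\omega_i,
$$

with $g$ smooth. This triangular system is invertible. Subtracting $P(\xi)$ from $\zeta$ changes only $g$. ∎

### C. Proof of Theorem 4

*Expansions.* Let $\mathcal A$ be the class of functions $F$ with the following property. For every $N$ there is a finite sum $S$ of terms $ce^{-\gamma t}$, with $\gamma$ real, such that $F-S$ and all its derivatives are $O(e^{-Nt})$. We call these numbers $\gamma$ the exponents of $F$, and write $\nu(F)$ for the least one.

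The class is closed under sums, products, differentiation, and division by elements with nonzero expansion. By Taylor's theorem, it is also closed under applying smooth functions to convergent elements.

Let $G_j=\mathbb Z\lambda_1+\dots+\mathbb Z\lambda_j$, and call an index $l$ *essential* if $\lambda_l\notin G_{l-1}$. Fix an essential $l$ and a positive $\gamma\notin G_{l-1}$. Call $F$ *clean below* $\gamma$ if all its exponents smaller than $\nu(F)+\gamma$ lie in $G_{l-1}$. For such $F$, let $[F]$ be the coefficient at the exponent $\nu(F)+\gamma$, divided by the leading coefficient.

Quotients of clean functions are clean, and so are their derivatives when $\nu(F)>0$. Since $\gamma$ is not a sum of elements of $G_{l-1}$,

$$
[F/F']=[F]-[F'],\qquad [\dot F]=\bigl(1+\gamma/\nu(F)\bigr)[F]. \tag{10}
$$

*Induction hypothesis.* Suppose $\lambda_j$ is the last pole used in forming pair $i$. We claim that $x_i$ converges and that there is a pair $(\xi,\eta)$, adapted at the limit, with the following properties along the trajectory.

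- **(H1)** $\xi,\eta\in\mathcal A$, with $\nu(\xi)=\alpha_i$ and $\nu(\eta)=\beta_i$.
- **(H2)** All exponents of $\xi$ and $\eta$ lie in $G_k$, and $\mathbb Z\alpha_i+\mathbb Z\beta_i=G_j$.
- **(H3)** For every essential $l>j$, both functions are clean below $\gamma=\lambda_l-\lambda_j$, and
$$D_l:=\frac{[\eta]}{\nu(\eta)}-\frac{[\xi]}{\nu(\xi)}\ne0.$$

Condition (H3) is symmetric in $\xi$ and $\eta$, so we may reorder the pair after each step.

*Start.* Write $w=\sum_jm_je^{-\lambda_jt}$ with $m_j\in\mathbb R^2$. For almost every initial condition, $\det(m_1,m_j)\ne0$ for all $j\ge2$. In a basis whose first vector is $m_1$, the components of $w$ are

$$\xi=e^{-\lambda_1t}+\cdots,\qquad \eta=\sum_{j\ge2}b_je^{-\lambda_jt},$$

with every $b_j\ne0$. For essential $l>2$ we have $\lambda_1+\gamma<\lambda_l=\lambda_2+\gamma$. Hence both functions are clean, $[\xi]=0$, and $[\eta]=b_l/b_2\neq0$.

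*Step.* Write $\alpha=\alpha_i$, $\beta=\beta_i$ and $\zeta=\dot\eta/\dot\xi$. Then $\nu(\zeta)=\beta-\alpha\ge0$, so $\zeta$ converges and Lemma 3 applies. For essential $l>j$, the function $\zeta$ is clean, and (10) gives

$$
[\zeta]=(\beta+\gamma)D_l+(\beta-\alpha)[\xi]/\alpha. \tag{11}
$$

If $\beta>\alpha$, take the new pair $(\xi,\zeta)$. By (11), the new value of $D_l$ is $(\beta+\gamma)D_l/(\beta-\alpha)\ne0$. Conditions (H1) and (H2) are immediate.

If $\beta=\alpha$, then $G_j=\mathbb Z\alpha$ and $\nu(\zeta)=0$. By (11), for every essential $l>j$ the least exponent of $\zeta$ outside $G_{l-1}$ is exactly $\lambda_l-\lambda_j$. The same is true of $\zeta-P(\xi)$ for any polynomial $P$, because exponents of $P(\xi)$ outside $G_{l-1}$ are at least $\alpha+\lambda_l-\lambda_j$.

Put $g=\lambda_{j+1}-\lambda_j$. All exponents of $\zeta-P(\xi)$ below $g$ lie in $\mathbb Z\alpha$. To see this, use the least essential $l>j$, for which $G_{l-1}=G_j$; if there is none, then $G_k=G_j$.

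Choose the coefficients of $P$ successively to cancel these terms. If $g\in\mathbb Z\alpha$, choose one more coefficient so that the term at exponent $g$ is nonzero. If $g\notin\mathbb Z\alpha$, then $j+1$ is essential and that term is already nonzero.

Thus $\eta'=\zeta-P(\xi)$ has $\nu(\eta')=g$, and $\mathbb Z\alpha+\mathbb Zg=G_{j+1}$. For essential $l>j+1$, set $\gamma'=\lambda_l-\lambda_{j+1}<\gamma$. Both $\xi$ and $\eta'$ are clean below $\gamma'$, with $[\xi]=0$ and $[\eta']\neq0$. So $(\xi,\eta')$ satisfies the hypothesis at step $i+1$.

*Conclusion.* By (6) and (H1), $v_i\asymp e^{-\alpha_it}$ for $0\le i\le k-1$, and $v_{k-1}=\|u\|$. Integrating $\|\dot x\|=O(\|u\|)$ gives the upper bound on $\|x-x_\infty\|$. The lower bound follows from $|\xi|=O(\|x-x_\infty\|)$ for the last pair. ∎

### D. Proof of Theorem 5

The first claim follows from $\cos\phi_i=v_{i-1}/v_i$. By (3) and the closure properties of $\mathcal A$, all $v_i,\omega_i,\phi_i$ belong to $\mathcal A$. Their expansions may therefore be differentiated.

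Let hitch $i$ fold, and put $\bar\alpha=\alpha_{i-1}$, $\alpha=\alpha_i$ and $\Omega=\omega_{i-1}$. Since $v_i^2=v_{i-1}^2+\Omega^2$, we have $|\Omega|\asymp e^{-\alpha t}$. After a reflection we may assume $\Omega>0$, that is, $\epsilon=1$.

Write $E_r=e^{-(\bar\alpha-r\alpha)t}$. For $1\le r<\bar\alpha/\alpha$ we claim that there are $c_r,c_r'>0$ with

$$
\begin{aligned}
\phi_{i+r-1}&=\arcsin(r^{-1/2})+(-1)^rc_rE_r+o(E_r),\\
\omega_{i+r-1}&=\Omega+(-1)^{r-1}c_r'E_r+o(E_r),\\
v_{i+r-1}/\Omega&=\sqrt r+O(E_r).
\end{aligned} \tag{12}
$$

For $r=1$, this follows from $\cot\phi_i=v_{i-1}/\Omega\asymp E_1$ and (2).

Assume (12) for $r$, with $r+1<\bar\alpha/\alpha$. Since $E_r/\Omega\asymp E_{r+1}$ and $E_r=o(E_{r+1})$, there is $c>0$ with

$$
\tan\phi_{i+r}=\frac{\omega_{i+r-1}}{v_{i+r-1}}=r^{-1/2}+(-1)^{r-1}cE_{r+1}+o(E_{r+1}).
$$

As $\arctan(r^{-1/2})=\arcsin((r+1)^{-1/2})$, this is the first line of (12) for $r+1$. Differentiating it and using $\omega_{i+r}=\omega_{i+r-1}+\dot\phi_{i+r}$ gives the second line. The third follows from $v_{i+r}^2=v_{i+r-1}^2+\omega_{i+r-1}^2$. This proves item 1.

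If $d<\bar\alpha/\alpha<d+1$, then $\Omega=o(E_d)$. Now (12) with $r=d$ gives $\tan\phi_{i+d}\to(-1)^{d-1}\infty$, which is item 2. ∎

### E. Proof of Theorem 7

Let $\mathcal E$ be the class of functions that, together with all their derivatives, are $O(e^{-\varepsilon t})$ for some $\varepsilon>0$. Let $\mathcal P$ be the class of functions each of whose derivatives grows at most polynomially. Then $\mathcal P\mathcal E\subset\mathcal E$.

Expanding $(\nabla f)^{-1}$ at zero gives $\dot y=e^{-\sigma_1t}(R+E)$ with $E\in\mathcal E$. In case (a), with multiplicity $m\ge2$,

$$R=r_0t^{m-1}+r_1t^{m-2}+\cdots.$$

In case (b), $R=r_0\cos\varpi t+r_1\sin\varpi t$ with $\varpi\ne0$. In both cases $\det(r_0,r_1)\ne0$ for almost every initial condition.

In case (a), $\det(R,\dot R)\sim-\det(r_0,r_1)t^{2m-4}$. In case (b), $\det(R,\dot R)=\varpi\det(r_0,r_1)$. Hence

$$
\Omega:=\omega_0=\frac{\det(R+E,\dot R+\dot E)}{\|R+E\|^2}
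$$

eventually has constant sign, say positive. It satisfies $\Omega\asymp t^{-2}$ in case (a) and $\Omega\asymp1$ in case (b). Moreover $\Omega,1/\Omega\in\mathcal P$ and $v_0\in\mathcal E$.

We claim that, for $1\le i\le n$, the functions

$$\phi_i-\arcsin(i^{-1/2}),\qquad v_i/\Omega-\sqrt i,\qquad \omega_i/\Omega-1$$

lie in $\mathcal E$. For $i=1$, use $\cot\phi_1=v_0/\Omega\in\mathcal E$. For the induction step, use $\tan\phi_{i+1}=\omega_i/v_i$, $v_{i+1}^2=v_i^2+\omega_i^2$ and $\omega_{i+1}=\omega_i+\dot\phi_{i+1}$.

Thus $\|u\|\sim\sqrt{n+1}\,\Omega$, and integrating $\Omega$ gives the claims about $x$ and $\theta_n$. Finally, the limiting angles show inductively that $q_i-q_0$ becomes orthogonal to $e_i$ and that its length tends to $\sqrt i$. ∎

### F. Proof of Theorem 8

For $\chi_\rho$, the recursion (7) gives $\alpha_i=\rho$ for all $i$. Item 2 therefore follows from Theorems 4 and 5.

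We prove items 1 and 3 together. Write $w^{[k-1]}(t)=e^{Ht}z$ with $z\in\mathbb R^{2k}$. Lemma 1 holds for matrix gains with the same proof.

*Step 1: a field of functions.* Let $\mathbb F_0\subset\mathbb C$ be the countable field generated by the entries and eigenvalues of $H$. For almost every $z$, the entries of $z$ are algebraically independent over $\mathbb F_0$. Fix such a $z$ whose trajectory settles at rate $\rho$, and let $\mathbb F=\mathbb F_0(z)$.

Consider finite sums of terms $ct^le^{-\gamma t}$ with $c\in\mathbb F$ and $\gamma\in\mathbb F_0$. They form an integral domain of analytic functions, which contains the entries of $e^{\pm Ht}$ and of $w$. Let $\mathbb K$ be its fraction field.

For a nonzero sum $F$, let $\nu(F)$ be the least $\operatorname{Re}\gamma$ that occurs, and put $\nu(0)=\infty$. The terms attaining this minimum form the *leading part* of $F$. Leading parts multiply, so $\nu$ extends to $\mathbb K$ with

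$$\nu(FF')=\nu(F)+\nu(F'),\qquad \nu(F+F')\ge\min\{\nu(F),\nu(F')\}.$$

We need three facts.

**(F1)** *If $F\in\mathbb K$, $c\in\mathbb C$ and $F-c=O(e^{-\rho t})$, then $c\in\mathbb F$ and $\nu(F-c)\ge\rho$.*

Write $F=N/D$. Then $N-cD=O(t^Me^{-(\rho+\nu(D))t})$ for some $M$. A nonzero trigonometric polynomial does not tend to zero, so $N-cD$ has no term with $\operatorname{Re}\gamma<\rho+\nu(D)$. In particular its coefficient at a leading monomial of $D$ vanishes, which gives $c\in\mathbb F$.

**(F2)** *We have $\nu(\dot F)\ge\nu(F)$, with equality if $\nu(F)\ne0$.*

The inequality follows from the quotient rule. If it is strict, the leading parts $N_0,D_0$ satisfy $\dot N_0D_0=N_0\dot D_0$. Then $N_0/D_0$ is constant, which forces $\nu(F)=0$.

**(F3)** *For $d\in\mathbb F^{2k}$, the derivation $\partial=\sum_ld_l\,\partial/\partial z_l$ of $\mathbb F$ extends to $\mathbb K$. It commutes with $d/dt$ and satisfies $\nu(\partial F)\ge\nu(F)$ and $\partial w^{[k-1]}=e^{Ht}d$.*

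The derivation is well defined by algebraic independence. Let it act on the coefficients $c$ and extend it by the quotient rule. The stated properties hold because $\partial$ annihilates $\mathbb F_0$.

*Step 2: coordinates along the trajectory.* Since $x$ converges, Lemma 3 gives adapted pairs $(\xi_i,\eta_i)$, $0\le i\le k-1$, with the following properties. After relabeling the components of $w$ if necessary, $(\xi_0,\eta_0)=(w_1,w_2)$. For $i\le k-2$, the ratio $\zeta_i=\dot\eta_i/\dot\xi_i$ has a finite limit $c_i$, and

$$\{\xi_{i+1},\eta_{i+1}\}=\{\xi_i,\ \zeta_i-c_i\}.$$

Each $\xi_i$ and $\eta_i$ is a smooth function of $x$ that vanishes at $x_\infty$, so it is $O(e^{-\rho t})$. By (F1) and induction, $c_i\in\mathbb F$, and $\xi_i,\eta_i\in\mathbb K$ with $\nu\ge\rho$. Also $\nu(\zeta_i)\ge0$.

*Step 3: perturbations that preserve the limit.* Fix $1\le j\le k$ and suppose that

$$
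\partial c_0=\dots=\partial c_{j-2}=0. \tag{13}
$$

These are $j-1$ linear conditions on $d$ over $\mathbb F$. We claim that

$$
\nu(\partial w_2-\zeta_0\,\partial w_1)\ge j\rho. \tag{14}
$$

Define $A_i=\dot\xi_i\,\partial\eta_i-\dot\eta_i\,\partial\xi_i$ and, for $i\le k-2$,

$$C_i=A_i/\dot\xi_i=\partial\eta_i-\zeta_i\,\partial\xi_i.$$

By (F2) and (F3), $\nu(A_i)\ge2\rho$ and $\nu(C_i)\ge\rho$. This proves (14) for $j=1$.

For $i\le j-2$, the identity $\dot\eta_i=\zeta_i\dot\xi_i$ and (13) give

$$
\dot C_i=\dot\xi_i\,\partial\zeta_i-\dot\zeta_i\,\partial\xi_i=\pm A_{i+1}.
$$

Since $\nu(C_i)>0$, (F2) yields $\nu(C_i)=\nu(A_{i+1})$. Therefore $\nu(A_i)\ge\nu(A_{i+1})+\rho$. Descending from $\nu(A_{j-1})\ge2\rho$, we obtain $\nu(C_0)=\nu(A_1)\ge j\rho$. This is (14).

*Step 4: scalar gains.* Restrict $d$ to the $k$-dimensional space that perturbs only the initial data of $w_2$. Then $\partial w_1=0$, and $\partial w_2$ is the scalar solution of (4) with initial data $d$.

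At least $k-j+1$ such vectors are independent over $\mathbb F$, hence over $\mathbb C$, and satisfy (13). By (14), their solutions have $\nu\ge j\rho$. So at least $k-j+1$ poles, counted with multiplicity, have real part at least $j\rho$. This is (8).

For a conjugate pair, $(s+\lambda)(s+\bar\lambda)$ dominates $(s+\operatorname{Re}\lambda)^2$ coefficientwise. Hence $\chi$ dominates $\prod_j(s+\sigma_j)$, which dominates $\chi_\rho$. This proves item 1.

*Step 5: matrix gains.* Take $j=k$. There are independent vectors $d^1,\dots,d^{k+1}\in\mathbb F^{2k}$ satisfying (13); call their derivations $\partial^l$. Choose a nonzero $\kappa\in\mathbb K^{k+1}$ that solves the $k$ equations

$$\sum_l\kappa_l(\partial^lw_1)^{(i)}=0,\qquad 0\le i<k,$$

and scale it so that $\min_l\nu(\kappa_l)=0$. By the Leibniz rule, for $0\le i<k$,

$$
\sum_l\kappa_l(\partial^lw_2)^{(i)}=\sum_l\kappa_l(\partial^lw_2-\zeta_0\,\partial^lw_1)^{(i)}.
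$$

By (14) and (F2), every entry of $e^{Ht}\sum_l\kappa_ld^l$ thus has $\nu\ge k\rho$.

Let $-\sigma_{\max}$ be the least real part of an eigenvalue of $H$. The entries of $e^{-Ht}$ have $\nu\ge-\sigma_{\max}$, and the matrix $(d^1,\dots,d^{k+1})$ has a left inverse over $\mathbb F$. Applying both gives

$$0=\min_l\nu(\kappa_l)\ge k\rho-\sigma_{\max}.$$

This proves item 3. ∎

### G. Proof of Theorem 9

The proof of Lemma 1 applies to $\Phi$, since $C^{k+1}$ regularity makes the maps in that proof $C^1$. Consider the equations

$$
\nabla f_0(y)+\Lambda\nabla f_1(y)-\mu\sum_{i\ge2}\frac{\nabla f_i(y)}{f_i(y)}=w,\qquad \Lambda f_1(y)+\mu=0. \tag{15}
$$

Let $Q=\nabla^2(f_0+\Lambda^*f_1)(y^*)\succ0$. At $(y,\Lambda,w,\mu)=(y^*,\Lambda^*,0,0)$, the Jacobian in $(y,\Lambda)$ is invertible, because $Q\succ0$, $\nabla f_1(y^*)\ne0$ and $\Lambda^*>0$. So (15) has a smooth local solution $(Y,\Lambda)(w,\mu)$.

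For small $w$ and small $\mu>0$ we have $-f_1(Y)=\mu/\Lambda>\delta_0\mu$. The other slacks also exceed $\delta_0\mu$. All barrier terms are thus logarithmic at $Y$, and (15) says that $\nabla_y\Phi=w$ there. By strong convexity, $y(t)=Y(w(t),\mu(t))$ for large $t$. In particular $y\in\mathcal A$.

Let $h$ be a unit vector orthogonal to $\nabla f_1(y^*)$. The functions $\xi=h^{\mathsf T}(y-y^*)$ and $\eta=-f_1(y)$ are adapted at $y^*$. Linearizing (15) gives

$$
\xi=\frac{h^{\mathsf T}w}{h^{\mathsf T}Qh}+O(\|w\|^2+\mu),\qquad \eta=\frac{\mu}{\Lambda}.
$$

Since $\alpha_c>\lambda_1$, we get $\nu(\xi)=\lambda_1$ and $\nu(\eta)=\alpha_c$ for almost every initial condition.

By hypothesis, (7) has no tie before step $k-1$. Steps without a tie propagate (H1) using only (H1) and Lemma 3. The conclusion of Appendix C and all of Appendix D therefore apply. If $\alpha_c\ge k\lambda_1$, then $\alpha_i=\lambda_1$ for all $i\le k-1$, and no hitch folds. ∎
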